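# Limited Expressivity of Set-Based Hypergraph Neural Networks in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional Weisfeiler-Leman (WL) tests color ordered tuples of vertices, but the networks modeled on them often run on unordered sets to save memory. One example is the hypergraph network k-HNN, derived from the generalized test k-GWL. It has been open whether larger sets can make up for the lost order. We prove that on hypergraphs they cannot. For every $n\ge 20$ divisible by four, we construct two $n$-vertex hypergraphs of rank 10 and bounded degree that are distinguished by 13-GWL, and by 3-WL on their star expansions. Message passing over all $2^n$ vertex subsets does not distinguish them, even if every proper subset starts from its exact isomorphism type. In particular, set-based k-HNNs fail for every $k<n$, and this range is optimal. We also show that a test keeping $t$ ordered vertices beside a set of any fixed size misses bounded-rank pairs that $O(t+1)$-GWL separates. Both results come from a four-vertex gadget with two bits, either of which a set can record, but never both.

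## 1. Introduction

The expressivity of a hypergraph neural network (HNN) is usually measured against an isomorphism test. Networks that pass messages between vertices and hyperedges are bounded by the 1-dimensional generalized WL test, 1-GWL (Huang & Yang, 2021; Feng et al., 2024). Zhang et al. (2025) went beyond this bound with k-GWL, which colors k-tuples, and with a corresponding network, k-HNN. Their expressivity theorems concern tuples. The network they train uses k-sets, which discard order and repetition.

The same substitution is common for graphs (Morris et al., 2017; 2019), and Zhao et al. (2022) conjectured that a suitable version of it loses nothing. A much weaker statement would already justify the practice: for every $k$, *some* level of the set-based hierarchy is as expressive as level $k$ of the tuple-based one. To our knowledge, **this weaker statement had been neither proved nor refuted, for graphs or for hypergraphs.**

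In this paper, we refute it for hypergraphs. We define a set-based test that refines colors over all vertex subsets. We then construct hypergraphs of rank 10 that a fixed level of GWL distinguishes, while the set-based test fails until it is given the isomorphism type of the entire input (Theorem 5.1). Adding a few ordered vertices does not remove the obstruction. To subsume k-GWL, a test of this kind needs $\Theta(k)$ ordered vertices, however large its sets are (Theorem 5.2).

The lower bound transfers to the oblivious, folklore, global and local versions of k-HNN, and to attention between sets (Theorem 6.1). Our constructions need hyperedges with more than two vertices, so the question remains open for ordinary graphs.

## 2. Related Work

### 2.1. Set-Based Tests for Graphs

Morris et al. (2017; 2019) introduced kernels and networks on k-sets. The closest work to ours is Zhao et al. (2022), who pass from tuples to multisets and then to sets of size at most $k$. They prove that neither step increases expressivity, exhibit graphs that k-multisets distinguish and $(k-1)$-tuples do not, and conjecture that neither step loses expressivity on graphs. Theorem 5.1 shows that the two conjectures cannot both extend to hypergraphs, even with an arbitrary increase in dimension. The dense WL algorithm of Curticapean et al. (2026) colors tuples of subsets and is a different model.

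### 2.2. Hypergraph Tests and Lower Bounds

Böker (2019), Aivasiliotis et al. (2026) and Jiang et al. (2026) study refinement on hypergraphs and relational structures through homomorphism counts. Kocay (1987) constructed non-isomorphic 3-uniform hypergraphs with the same vertex-deleted sub-hypergraphs. Our pairs also have this property, and they remain equivalent under refinement on the whole subset lattice. Regular partitions of that lattice, and their difference from orbit partitions, were studied by Buchwalder (2009).

We use the parity method of Cai et al. (1992), in the cops-and-robber form of Dawar & Richerby (2007), and the standard row-and-column argument on a grid (see Seymour & Thomas, 1993). It is folklore that the even and the odd subsets of a set have the same proper traces. Our gadget starts from the known fact that every 2-coloring of a 4-cycle has a nontrivial symmetry (Albertson & Collins, 1996). Its use resembles incompatible measurements in the study of contextuality (Popescu & Rohrlich, 1994; Abramsky & Brandenburger, 2011).

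## 3. Preliminary on the GWL Algorithm

A hypergraph $H=(V,E,X)$ has $n$ vertices, a multiset $E$ of hyperedges, and vertex features $X$. Its *rank* is the largest size of a hyperedge. Its *star expansion* is the vertex-hyperedge incidence graph, with features kept and hyperedge nodes marked.

For $W\subseteq V$, the sub-hypergraph $H[W]$ consists of $W$, its features, and the multiset of nonempty intersections $e\cap W$ for $e\in E$. Zhang et al. (2025) also delete singleton intersections. Our lower bounds hold with singletons kept, and our upper bounds do not use them.

The **oblivious k-GWL (k-GOWL)** first colors each $\mathbf v\in V^k$ by the ordered isomorphism type of its sub-hypergraph, including the equalities among its entries. It then runs 1-GWL on the hypergraph of lines $\{\theta_i(\mathbf v,w)\mid w\in V\}$, where $\theta_i$ replaces the $i$-th entry by $w$.

For $k\ge3$ and $n\ge2$, the color of a line determines $i$, because exactly the equalities involving position $i$ vary along it. So k-GOWL is the usual **oblivious k-WL (k-OWL)** with these initial colors. We use the following standard fact (Immerman & Lander, 1990; Cai et al., 1992; see Grohe, 2021).

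**Fact 3.1.** *Consider a first-order sentence with counting quantifiers and at most $k$ variables, whose atoms are determined by the initial colors. If it holds in exactly one of two structures, then k-OWL distinguishes them.*

For k-GOWL, the available atoms include equality, vertex features, and the statement that two or more given distinct vertices lie in a common hyperedge.

## 4. Set-Based WL and Its Hard Instances

### 4.1. How the Set-Based Test Works

Fix $k\ge1$ and $t\ge0$. A *state* is a pair $p=(S,\mathbf v)$, where $S\subseteq V$ has any size and $\mathbf v\in V^t$ is a tuple of *labeled* vertices. Put $W(p)=S\cup\{v_1,\dots,v_t\}$. The move $\theta_0(p,w)$ replaces $S$ by $S\triangle\{w\}$. For $1\le i\le t$, the move $\theta_i(p,w)$ replaces $v_i$ by $w$.

**Definition 4.1.** In the test **(k,t)-SWL**, the initial color $c^{(0)}(p)$ is

- the isomorphism type of $H[W(p)]$, with $S$ and each $v_i$ marked, if $|S|\le k$;
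- the multiset of features of $S$, if $|S|>k$.

Colors are updated by

$$
c^{(\ell+1)}(p)=\mathrm{HASH}\Big(c^{(\ell)}(p),\ \big(\{\!\{c^{(\ell)}(\theta_i(p,w))\mid w\in V\}\!\}\big)_{0\le i\le t}\Big).\tag{1}
$$

Two hypergraphs are *distinguished* if their multisets of state colors differ in some round.

The case $t=0$ is the purely set-based test. Sets larger than $k$ take part in the refinement, which only strengthens our lower bounds.

### 4.2. Constructing Hard Instances

We address three research questions (RQs), the last of them in Section 6.

**RQ1**: What can a tuple record that no set can?

**RQ2**: How can this information be hidden from the isomorphism types of large sets?

**RQ3**: Does the obstruction apply to the networks used in practice?

#### 4.2.1. TWO INCOMPATIBLE BITS (RQ1)

A *square* $Q$ is a copy of $\mathbb Z_4$. It has two kinds of *tokens*: the *points* $\{a\}$ and the *sides* $\{a,a+1\}$. Both are given the value $a \bmod 2$.

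Consider the reflection $\rho_b:a\mapsto b-a$. For odd $b$, it flips the values of all points and preserves those of all sides. For even $b$, it does the opposite.

Every subset of $Q$ is fixed by a reflection:

| Subset of $Q$ | Fixed by | Values flipped |
|---|---|---|
| $\{a,a+1\}$ | $\rho_{2a+1}$ | points |
| $\{a\}$, $\{a,a+2\}$ or $Q\setminus\{a\}$ | $\rho_{2a}$ | sides |
| $\emptyset$ or $Q$ | every $\rho_b$ | either kind |

Thus a set can rule out one kind of flip, but never both. The ordered pair $(0,1)$ rules out both.

#### 4.2.2. PARITY HYPERGRAPHS (RQ2)

**Definition 4.2.** A *base graph* $B$ is a connected loopless multigraph whose edges are partitioned into pairs, where the two edges of a pair have no common endpoint. Each pair has its own square $Q$, and its edges are named $x_Q$ and $z_Q$. A token for $x_Q$ is a point of $Q$, and a token for $z_Q$ is a side of $Q$. A node of $B$ may have a *guard*, which is a square that belongs to none of its incident edges.

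Let $V$ be the disjoint union of the squares. The feature of a vertex is the name of its square.

A *candidate* at node $j$ is the union of one token for each edge at $j$ and a subset $U$ of the guard of $j$. If $j$ has no guard, then $U=\emptyset$. For a set $\tau$ of *twisted* nodes, the hyperedges of $H_\tau$ are the candidates, at all nodes $j$, that satisfy

$$
|U|+\sum\text{token values}\equiv\mathbf 1[j\in\tau]\pmod 2.\tag{2}
$$

We write $H=H_\emptyset$ and $H_j=H_{\{j\}}$.

Let $\Gamma\le\mathrm{Sym}(V)$ be generated by the reflections of the individual squares. A reflection preserves features and the sizes of guard subsets, and it flips the token values of exactly one edge $jj'$. It is therefore an isomorphism

$$
H_\tau\longrightarrow H_{\tau\triangle\{j,j'\}}.\tag{3}
$$

Since $B$ is connected, all the $H_j$ are isomorphic. Our hard pair consists of $H$ and any one of them, denoted $H'$.

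#### 4.2.3. THE RING

For $N\ge5$, take nodes $j\in\mathbb Z_N$ and squares $Q_j$ with edges $x_j,z_j$. Join nodes $j$ and $j+1$ by the two parallel edges $x_{j+2}$ and $z_{j+4}$, and let $Q_j$ guard node $j$. A candidate at $j$ then has the following parts:

| $Q_j$ | $Q_{j+1}$ | $Q_{j+2}$ | $Q_{j+3}$ | $Q_{j+4}$ |
|---|---|---|---|---|
| any subset | a point | a point | a side | a side |

The resulting *ring pair* has $n=4N$ vertices, rank 10 and $512n$ hyperedges. Every vertex has degree 4096.

## 5. Theoretical Properties

For tests $A_1$ and $A_2$, write $A_1\preceq A_2$ if $A_2$ distinguishes every pair that $A_1$ does. Proofs are deferred to Appendix A.

### 5.1. The Set-Based Hierarchy Does Not Reach the GWL Hierarchy

**Theorem 5.1.** *For every $n\ge20$ divisible by four, the ring pair on $n$ vertices has the following properties.*

1. *It is distinguished by 13-GOWL, and its star expansions are distinguished by 3-OWL.*
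2. *It is not distinguished by $(k,0)$-SWL for any $k\le n-1$.*

Hence, already on hypergraphs of rank 10 and bounded degree,

$$
13\text{-GOWL}\not\preceq(k,0)\text{-SWL}\qquad\text{for every }k.\tag{4}
$$

The range $k\le n-1$ is optimal, since for $k=n$ the initial color of $V$ is the isomorphism type of the input. On star expansions, 3-OWL is the first WL level stronger than ordinary color refinement.

### 5.2. Adding Vertex Labels

Following Zhou et al. (2023), Zhang et al. (2025) propose to gain expressivity by labeling a few vertices. The parameter $t$ models this, and it also allows the labels to move.

**Theorem 5.2.** *For all $k\ge1$ and $t\ge0$, there are two hypergraphs of rank at most 96, on $O((t+1)(k+t))$ vertices, that are distinguished by $54(t+5)$-GOWL but not by $(k,t)$-SWL.*

Conversely, for $t\ge3$ the states with $S=\emptyset$ give $t\text{-GOWL}\preceq(k,t)\text{-SWL}$. So the highest GWL level that $(k,t)$-SWL subsumes is $\Theta(t)$, with constants independent of $k$.

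### 5.3. Other Input Conventions

**Proposition 5.3.** *Pairs of rank 10 and bounded degree with both properties of Theorem 5.1 also exist in each of the following settings.*

1. *Sub-hypergraphs keep only the hyperedges contained in the chosen set. Here the pair can be taken 10-uniform.*
2. *Vertices have no features.*

## 6. Consequences for k-Dimensional HNNs

To answer RQ3, we recall the set-based k-HNN of Zhang et al. (2025). A k-set $S$ is initialized from the isomorphism type of its sub-hypergraph and the embeddings of its vertices under a base network bounded by 1-GWL. Two-stage message passing then runs on one of two hypergraphs of k-sets.

- The *oblivious* version has a hyperedge for each $(S,u)$ with $u\in S$. It contains $S$ and the sets $S-u+w$ for $w\notin S$.
- The *folklore* version has a hyperedge for each $(S,w)$ with $w\notin S$. It contains $S$ and the sets $S-u+w$ for $u\in S$.

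The *local* variants keep $S-u+w$ only if $u$ and $w$ share an input hyperedge. The output is a function of the multiset of final k-set embeddings.

**Theorem 6.1.** *For $1\le k\le n-1$, every set-based k-HNN gives the same output on the two hypergraphs of the ring pair, for all four variants and any depth, width and parameters. This remains true if one adds layers in which each $S$ aggregates messages from all k-sets $T$, depending on the two embeddings and on $|S\cap T|$.*

The second statement covers transformers on k-sets with intersection sizes as relative encodings. The theorem does not contradict the analysis of Zhang et al. (2025), which is for tuples. It shows that for $k\ge13$ the power of k-GOWL is not attained by the set-based network of any fixed dimension.

## 7. Conclusion

On hypergraphs of bounded rank, replacing tuples by sets causes a loss that no increase in dimension repairs. The worst-case power of a set-based test, measured against the GWL hierarchy, is determined up to a constant factor by the number of vertices it keeps in order. It remains open what the smallest rank with such a separation is, and in particular whether one exists for graphs.

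## A. Proof

Fix a base graph $B$. A state $p=(S,\mathbf v)$ *pins* edges of $B$ as follows. If a square $Q$ contains a labeled vertex, both of its edges are pinned. Otherwise:

- $z_Q$ is pinned if $S\cap Q$ is a side;
- $x_Q$ is pinned if $S\cap Q$ is any other nonempty proper subset of $Q$.

So **both edges of a square are pinned only if it contains a labeled vertex**. Let $P(p)$ be the set of pinned edges. Since $\Gamma$ preserves each square and maps sides to sides, $P(\gamma p)=P(p)$ for all $\gamma\in\Gamma$.

**Lemma A.1.** *If $j$ and $j'$ lie in the same component of $B-P(p)$, then some $\gamma\in\Gamma$ fixes $p$ and is an isomorphism $H_j\to H_{j'}$.*

*Proof.* By the table in Section 4.2.1, each unpinned edge is flipped by a reflection that fixes $p$. Compose these reflections along a path from $j$ to $j'$ and apply (3). □

A node is *hidden from* $W\subseteq V$ if it has a guard not contained in $W$, or if the square of one of its edges is disjoint from $W$.

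**Lemma A.2.** *If $j$ is hidden from $W$, then $H[W]=H_j[W]$.*

*Proof.* In the first case, fix a guard vertex outside $W$ and toggle its membership in $U$. In the second case, rotate the token in the square disjoint from $W$ by one step. Either operation is a bijection from the even to the odd candidates at $j$, in the sense of (2), and it preserves intersections with $W$. The hyperedges at all other nodes are the same in $H$ and $H_j$. □

**Lemma A.3.** *Suppose that each state $p$ is assigned a nonempty union $R(p)$ of components of $B-P(p)$, such that:*

- *(a) $R(p)$ depends only on $P(p)$;*
- *(b) for all states $p,p'$, every component in $R(p)$ meets $R(p')$;*
- *(c) if $p=(S,\mathbf v)$ and $|S|\le k$, every component in $R(p)$ contains a node hidden from $W(p)$.*

*Then $(k,t)$-SWL does not distinguish $H$ from $H'$.*

*Proof.* Write $c^{(\ell)}$ and $c_j^{(\ell)}$ for the colorings of $H$ and $H_j$. We show by induction on $\ell$ that

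$$
c^{(\ell)}_j(p)=c^{(\ell)}(p)\qquad\text{for every state }p\text{ and every }j\in R(p).\tag{5}
$$

**Base case.** If $|S|>k$, the initial color does not depend on the hyperedges. Otherwise, (c) gives a hidden node $j'$ in the component of $j$. Lemmas A.1 and A.2 yield $c^{(0)}_j(p)=c^{(0)}_{j'}(p)=c^{(0)}(p)$.

**Inductive step.** Fix $p$, a node $j\in R(p)$ and an index $0\le i\le t$. Let $O\subseteq V$ be an orbit of the stabilizer $\Gamma_p$. For $\gamma\in\Gamma_p$ we have $\gamma\,\theta_i(p,w)=\theta_i(p,\gamma w)$. Hence the states $\theta_i(p,w)$ with $w\in O$ all pin the same edges, and by (a) they are assigned the same set $R'$.

By (b), the component of $j$ in $B-P(p)$ contains a node $j'\in R'$. Take $\gamma\in\Gamma_p$ from Lemma A.1. For every $w\in O$,

$$
c_j^{(\ell)}(\theta_i(p,w))=c_{j'}^{(\ell)}(\theta_i(p,\gamma w))=c^{(\ell)}(\theta_i(p,\gamma w)).
$$

The first equality holds because $\gamma$ is an isomorphism, and the second is the inductive hypothesis. Since $\gamma$ permutes $O$, the multisets of these colors over $w\in O$ agree in $H_j$ and $H$. Taking the union over all orbits shows that the $i$-th multisets in (1) agree. This proves (5).

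**Equality of color counts.** Run the test on $H$ and $H'$ until the joint coloring is stable. By (5), some stable color occurs in both.

Let $n_a$ and $n'_a$ count the states of color $a$ in the two hypergraphs. Let $d_{ab}$ be the number of moves from a state of color $a$ to states of color $b$, which is well defined by stability. Moves are reversible, so

$$
n_ad_{ab}=n_bd_{ba},\qquad n'_ad_{ab}=n'_bd_{ba}.
$$

Any two states are connected by a sequence of moves. Therefore every color occurs in both hypergraphs, and $n_a/n'_a$ does not depend on $a$. The total numbers of states are equal, so this ratio is 1. The colorings of earlier rounds are coarser, so their counts agree too. □

**Theorem A.4.** *(Theorem 5.1 in the main text) The ring pair is distinguished by 13-GOWL and by 3-OWL on star expansions, but not by $(k,0)$-SWL for $k\le n-1$.*

*Proof.* **Indistinguishability.** Let $t=0$. Call the two edges $x_{j+2},z_{j+4}$ between nodes $j$ and $j+1$ *link $j$*. A link is *cut* if both of its edges are pinned. Links $j$ and $j+2$ cannot both be cut, since this would pin both $z_{j+4}$ and $x_{j+4}$. Hence no two consecutive nodes are both isolated in $B-P(p)$.

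Let $R(p)$ be the set of non-isolated nodes. It is a nonempty union of components and satisfies (a). Each of its components contains two consecutive nodes. For any $p'$, at least one of these lies in $R(p')$, which gives (b).

For (c), let $S\neq V$ and let $A$ be a component in $R(p)$.

- If no link is cut, then $A=\mathbb Z_N$. Some $Q_j$ is not contained in $S$, so node $j$ is hidden.
- Otherwise, $A$ is an arc that begins $j+1,j+2,\dots$, where link $j$ is cut. Then $x_{j+2}$ is pinned, so $Q_{j+2}\not\subseteq S$. This square guards node $j+2\in A$, which is therefore hidden.

Lemma A.3 now applies.

**Distinguishability.** A *closed chain* is a family of hyperedges $(e_j)_{j\in\mathbb Z_N}$ such that $Q_j\subseteq e_j$ and such that $e_j,e_{j+1}$ agree on $Q_{j+2}\cup Q_{j+4}$. A hyperedge containing $Q_j$ is necessarily a hyperedge at node $j$ with $|U|=4$. So a closed chain amounts to a choice of one token for each edge of $B$ that satisfies (2) at every node.

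Choosing tokens of value 0 gives a closed chain in $H$. In $H'$, summing (2) over all nodes counts each token twice and gives $0\equiv1$. So $H'$ has no closed chain. By Fact 3.1, it suffices to express the existence of one with few variables.

For triples of variables $\mathbf u,\mathbf w$, let $E_j(\mathbf u,\mathbf w)$ state that:

- $\mathbf u$ consists of a vertex of $Q_{j+1}$ and two distinct vertices of $Q_{j+3}$;
- $\mathbf w$ consists of a vertex of $Q_{j+2}$ and two distinct vertices of $Q_{j+4}$;
- there are four distinct vertices of $Q_j$ that lie in a common hyperedge with these six.

Define

$$
\varphi_0(\mathbf u,\mathbf w):=(\mathbf u=\mathbf w),\qquad
\varphi_{j+1}(\mathbf u,\mathbf w):=\exists\mathbf y\,\big(\varphi_j(\mathbf u,\mathbf y)\wedge E_j(\mathbf y,\mathbf w)\big).\tag{6}
$$

The sentence $\exists\mathbf u\,\varphi_N(\mathbf u,\mathbf u)$ asserts a closed chain. After reusing bound variables, it needs three triples and four further variables, so 13 in total.

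On the star expansion, use (6) with single variables that range over hyperedge nodes. Now $E_j(e,f)$ states that $Q_j\subseteq e$, that $Q_{j+1}\subseteq f$, and that $e,f$ agree on $Q_{j+2}\cup Q_{j+4}$. This needs one variable besides $e$ and $f$. After reusing bound variables, the whole sentence has three. □

**Theorem A.5.** *(Theorem 5.2 in the main text) For all $k\ge1$ and $t\ge0$, some pair of rank at most 96 on $O((t+1)(k+t))$ vertices is distinguished by $54(t+5)$-GOWL but not by $(k,t)$-SWL.*

*Proof.* **Construction.** Take a grid with $t+2$ rows and $L=k+2t+1$ columns. Replace each grid vertex by a triple of nodes. For each grid edge, the complete bipartite graph between its two triples has 18 matchings of size two. For each such matching, add copies of its two edges to $B$ as a new pair with its own square. No node has a guard.

A node lies in 12 of the 18 matchings of each incident grid edge. So its degree is at most 48, and the rank is at most 96. Each grid edge contributes 72 vertices, which gives the stated size.

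**Indistinguishability.** Fix a state $p$. Call a grid edge *free* if none of its squares contains a labeled vertex. This depends only on $P(p)$.

Consider a free grid edge. Call a pair of nodes, one from each of its triples, *cut* if all edges of $B$ joining them are pinned. Two disjoint pairs cannot both be cut, because their matching has a square with at most one pinned edge. Pairwise intersecting edges of a bipartite graph have a common endpoint. So deleting one of the six nodes removes all cut pairs. The remaining five nodes are connected in $B-P(p)$ and include at least two nodes of each triple.

If two free grid edges share an endpoint, their five-node sets intersect in its triple. Hence, for any connected subgraph formed by free grid edges, one component of $B-P(p)$ contains at least two nodes from each of its triples.

Call a row or column free if all its edges are free. There is at least one free row and at least one free column, so the free rows and columns together form a connected subgraph. Let $R(p)$ be the corresponding component. It is unique and satisfies (a).

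Since $L>2t$, any two states $p,p'$ have a common free column. Both $R(p)$ and $R(p')$ contain at least two nodes of each triple in that column, which gives (b).

If $|S|\le k$, then $|W(p)|\le k+t<L$. So for some column, all squares of its grid edges are disjoint from $W(p)$. This column is free, and all nodes in its triples are hidden. This gives (c), and Lemma A.3 applies.

**Distinguishability.** Consider the statement that one can choose a token for each edge of $B$ so that the tokens at every node lie in a common hyperedge.

A hyperedge that meets all the squares used at node $j$ must be a hyperedge at $j$. Indeed, these squares come from at least two grid edges, which identifies the triple of $j$, and each other node of that triple misses one of them. So the statement holds in $H$, by choosing value 0 throughout. It fails in $H'$, by summing (2).

To express it, use one variable with feature $Q$ for $x_Q$, and two variables for $z_Q$, required to be distinct vertices with feature $Q$. The hyperedge condition forces these two to form a side. This takes 54 variables per grid edge.

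Process the grid column by column, from top to bottom. At each grid vertex, existentially quantify the variables of its new edges and assert the conditions of its three nodes. Then release the variables of the edges whose endpoints have both been processed. At most $t+3$ grid edges are carried between steps, and at most two are added in a step. So $54(t+5)$ variables suffice, and Fact 3.1 applies. □

**Proposition A.6.** *(Proposition 5.3 in the main text) The separation of Theorem 5.1 persists (1) when sub-hypergraphs keep only contained hyperedges, and (2) without vertex features.*

*Proof.* (1) In the ring, keep only the hyperedges for which $U$ is the entire guard. They all have size 10, and (3) still holds. No hyperedge at a node hidden from $W$ is contained in $W$, so Lemma A.2 holds under this convention. Closed chains use only the retained hyperedges, and the atom in $E_j$ now says that ten given vertices form a hyperedge. The rest of the proof is unchanged.

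(2) Add to both hypergraphs, as hyperedges, all pairs inside $Q_0$ and all pairs between $Q_i$ and $Q_{i+1}$ for $0\le i\le N-2$. These hyperedges are $\Gamma$-invariant and independent of the twist. So indistinguishability still holds with the features, and therefore also without them.

In the graph of added pairs, $Q_0$ is the set of vertices of degree 7, and $Q_i$ is the set of vertices at distance $i$ from $Q_0$. Thus three-variable counting formulas recover the features, provided the added pairs can be recognized.

In the star expansion, the added pairs are the hyperedge nodes of degree two. For GOWL, they are the pairs contained in an odd number of hyperedges. To see this, fix two vertices and a node $j$, and choose a square that carries a token at $j$ and contains neither vertex. Rotating that token by two steps pairs off the hyperedges at $j$ that contain both vertices. □

**Theorem A.7.** *(Theorem 6.1 in the main text) For $1\le k\le n-1$, no set-based k-HNN distinguishes the ring pair, even with additional layers that depend on intersection sizes.*

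*Proof.* Let $c$ be the joint stable coloring of $(n-1,0)$-SWL on $H$ and $H'$. We show that the embedding of a k-set $S$ is always a function of $c(S)$, with the same function in both hypergraphs. The color counts agree by Theorem A.4, so the outputs then agree.

**Initialization.** Classify vertices by their square, and hyperedges by their node and the value of $|U|$. The class of a hyperedge determines how many vertices it has in each square. Among the candidates of a class that contain a given vertex, exactly half are hyperedges, since rotating a token in another square by one step changes the parity. This number depends only on the class and on the square of the vertex.

Hence 1-GWL gives all vertices of a square one color, the same in $H$ and $H'$. The base embeddings are therefore functions of the features, and $c(S)$ determines the initial embedding of $S$.

**Message passing.** Two vertices share a hyperedge exactly when their squares have cyclic distance at most four. In the local variants call such vertices *close*, and in the global variants call all vertices close. Every vertex is close to itself. If two sets differ in one vertex, their colors determine the square of that vertex.

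In the oblivious version, give the hyperedge indexed by $(S,u)$ the *type* $(c(S-u),c(S))$. Its members are the sets $(S-u)+w$, where $w\notin S-u$ is close to $u$. By stability, its type determines the multiset of their colors.

The hyperedges containing a k-set $T$ are indexed by the pairs $(T-w+u,u)$, where $w\in T$ and $u\notin T-w$ is close to $w$. Each occurs once in this list. Applying stability first at $T$ and then at each $T-w$ shows that $c(T)$ determines the multiset of their types.

By induction over the layers, hyperedge embeddings are functions of types and k-set embeddings are functions of colors. The folklore version follows by exchanging additions and deletions. Its intermediate sets have size $k+1$, and they are states even when $k+1=n$.

**Additional layers.** Stability means that the adjacency matrix of the $n$-cube maps functions of $c$ to functions of $c$, in the same way for $H$ and $H'$. The cube is distance-regular, so each of its distance matrices is a polynomial in the adjacency matrix and has the same property. Thus $c(S)$ determines, for each color and each $d$, the number of sets $T$ of that color with $|S\triangle T|=d$. For k-sets we have $|S\cap T|=k-d/2$, so the aggregated messages are again functions of $c(S)$. □
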